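# The Worst-Case Cost of Censoring for a Price-Setting Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what share of the profit attainable with observed lost sales a Bayesian newsvendor is sure to keep when only sales are observed. Inventory is perishable and the response of demand to price is known. The random term in demand may have any family of distributions and any prior, provided its mean is finite. The answer depends on the freedom to set prices. With bounded prices and no shortage penalty, no positive share is guaranteed, even for exponential demand with a gamma prior. With unbounded prices and multiplicative demand whose revenue curve is bounded, the share over $N$ periods is at least $1/H_N$, where $H_N$ is the $N$th harmonic number. This bound is best possible for every $N$. For iso-elastic demand with elasticity $b\ge2$, we determine the order of the worst-case share. With any positive shortage penalty it is of order $1/\ln N$. With no shortage penalty and no salvage value it equals $1/\ln\min(N,b)$ up to absolute constants, so it is bounded away from zero uniformly in the prior and the horizon.

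*Key words:* Inventory. Pricing. Bayesian learning. Censoring. Value of information. Worst-case analysis.

---

A retailer who runs out of stock loses both the sales and the record of how large they would have been. The retailer can protect that record by ordering more or by charging more. Ordering more wastes inventory in proportion to the demand that must be covered, which may be very large. Charging more sacrifices little beyond the profit of the period. This suggests that the freedom to set prices should limit how much censoring can cost.

In this paper we find that limit. We compare the optimal expected profit $V_N$ of a censored newsvendor over $N$ periods with the optimal expected profit $V_N^O$ of a newsvendor who has the same prior and observes all lost sales. Our question is how small $V_N/V_N^O$ can be.

The Bayesian censored newsvendor with a fixed price has been studied by Harpaz, Lee and Winkler (1982), Lariviere and Porteus (1999), Ding, Puterman and Bisi (2002), and Chen and Plambeck (2008). Pricing is added by Petruzzi and Dada (2002), Bisi and Dada (2005), and Bisi, Dada and Tokdar (2011). We use the perishable inventory model of Bisi and Dada (2005). They show that a decision affects learning only through its *stocking factor*, and that the optimal stocking factor is at least the myopic one. Our starting point is that, in their multiplicative model, a high enough price attains any stocking factor with almost no inventory.

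The cost of censoring has mostly been measured additively. For a fixed price, Besbes and Muharremoglu (2013) compare minimax regret with and without censoring. Besbes, Chaneton and Moallemi (2022), the closest work on the Bayesian side, bound the losses due to censoring and myopia for a tractable parametric family. Kumar and Mouchtaki (2026) compute exact worst-case regrets from offline censored data with bounded demand. Chen, Wang and Zhou (2024) obtain regret rates for joint pricing and ordering. Additive bounds do not control the profit ratio over all priors, because the profit can be tiny relative to the scale of demand. We know of no earlier bound on this ratio that holds for every prior.

We show first that bounded prices give no guarantee when there is no shortage penalty (Theorem 1). In the multiplicative model with unbounded prices, a short argument gives the guarantee $1/H_N$, and we prove that it is sharp (Theorem 2). Our main result concerns iso-elastic demand with $b\ge2$, no shortage penalty and no salvage value. There the worst-case ratio is of order $1/\ln\min(N,b)$, so over long horizons it is governed by the elasticity alone (Theorem 3). Any positive shortage penalty restores the order $1/\ln N$ (Theorem 4).

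Three ideas come from elsewhere. The harmonic sum in Theorem 2(a) arises as in the analysis of single-price selling (for example, Guruswami et al. 2005). The exchange of blocks of periods in the proof of Theorem 3 is a form of the symmetrization of Vapnik and Chervonenkis (1971). The worst-case priors use the polynomial secret sharing scheme of Shamir (1979).

§1 states the model. §§2 and 3 treat bounded and unbounded prices, and §4 gives the sharp orders for iso-elastic demand. §5 concludes. All proofs are in the Appendix.

## 1 The Censored and Observed Lost Sales Problems

Demand in period $n=1,\dots,N$ at price $r_n$ is

$$D_n=d_1(r_n)+d_2(r_n)X_n,$$

where $d_1\ge0$ and $d_2>0$ are known continuous functions. Given a parameter $\theta$ drawn from a known prior, the $X_n$ are non-negative and iid. We assume only that $0<\mathbb E X_1<\infty$. In particular, discrete distributions are allowed.

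An order of $y_n$ units has stocking factor $z_n=(y_n-d_1(r_n))/d_2(r_n)\ge0$ (Petruzzi and Dada 1999). The unit cost is $c$, the salvage value is $h\in[0,c)$, and the shortage penalty is $p\ge0$. Leftovers perish, so the profit of a period is

$$\Pi(r,z,X)=(r-c)d_1(r)+d_2(r)\big[(r-h)\min(X,z)-(c-h)z-p(X-z)^+\big].\tag{1}$$

The censored newsvendor observes $\min(X_n,z_n)$. Let $V_N$ be the supremum of total expected profit over all policies based on these observations.

In the benchmark problem every $X_n$ is observed. Let $\mathcal F_k=\sigma(X_1,\dots,X_k)$. Decisions then have no effect on information, and the optimal profit is

$$V_N^O=\sum_{k=0}^{N-1}\mathbb E v_k,\qquad v_k=\sup_{r,z}\mathbb E[\Pi(r,z,X_{k+1})\mid\mathcal F_k].\tag{2}$$

Clearly $V_N\le V_N^O$.

## 2 The Bounded Price Problem

The following result covers a fixed price, the additive model $d_1(r)=a-br$, $d_2=1$ with $r\le a/b$, and the multiplicative model with a price cap.

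**Theorem 1.** *Let $p=0$, and let prices lie in a compact interval whose upper end exceeds $c$. Let $X_n$ be exponential with rate $\theta$, where $\theta$ has a gamma prior with shape $\alpha>1$ and rate $1$. Then for every $N\ge2$, $V_N/V_N^O\to0$ as $\alpha\downarrow1$.*

As $\alpha\downarrow1$, most of the benchmark profit comes from rare and very large markets. One exact observation reveals the scale of such a market. The censored newsvendor can find it only by buying inventory on that scale, and this costs more than it returns.

## 3 The Unbounded Price Problem

From now on demand is multiplicative: $d_1=0$, every price $r\ge c$ is allowed, and $r\,d_2(r)$ is bounded on $[c,\infty)$.

A *test* is an idealized action that earns zero and reveals $X_n$ exactly. It is the limit of small orders offered at very high prices.

**Lemma 1.** *(a) Allowing tests does not change $V_N$.*

*(b) For every stopping time $\tau\le N$ of $(\mathcal F_k)$, $V_N\ge\mathbb E[(N-\tau)v_\tau]$.*

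The main example is iso-elastic demand, $d_2(r)=ar^{-b}$. As in §4.2 of Bisi and Dada (2005), we take $b\ge2$. For a given predictive distribution of $X$, let

$$S(z)=\mathbb E\min(X,z),\qquad K(z)=(c-h)z+hS(z)+p\,\mathbb E(X-z)^+.$$

By (1) the expected profit is $ar^{-b}(rS-K)$. The constant $a$ does not affect profit ratios, so we set $a=b^b/(b-1)^{b-1}$. The best price for $z$ and the resulting profit are then

$$r(z)=\frac{b}{b-1}\,\frac{K(z)}{S(z)},\qquad M(z)=\frac{S(z)^b}{K(z)^{b-1}}.\tag{3}$$

If $S(z)=0$, we put $M(z)=0$, which a test attains. For iso-elastic demand, define

$$\rho_N=\inf\ V_N/V_N^O,$$

where the infimum is over all demand families and priors allowed in §1, with $b,c,h,p$ fixed. Let $H_N=1+\frac12+\dots+\frac1N$.

**Theorem 2.** *(a) In the multiplicative model, $V_N\ge V_N^O/H_N$ for every demand family and prior.*

*(b) For iso-elastic demand with $h=p=0$ and any fixed $N$, $\rho_N\to1/H_N$ as $b\to\infty$.*

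Thus the censored newsvendor keeps at least two thirds of the benchmark over two periods, and at least 34% over ten. This applies in particular to the priors of Theorem 1.

The next observation shows that optimal policies also move in the direction of a test.

**Proposition 1.** *For iso-elastic demand with $h=p=0$ and a predictive distribution with positive mean, $r(z)$ is non-decreasing, and the order quantity at this price is $(b-1)M(z)/c$. Hence a stocking factor above a myopically optimal one, when optimally priced, gives a weakly higher price and a weakly smaller order.*

Corollary 1(b) of Bisi and Dada (2005) states that the optimal stocking factor is at least the myopic one when the latter is unique. Their Table 2 leaves the comparison of order quantities indeterminate. Proposition 1 settles it for $h=p=0$: the newsvendor learns by charging more while ordering less.

## 4 The Cases of Zero and Positive Shortage Penalties

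Theorem 2(b) lets the elasticity grow. We now ask whether the guarantee must vanish with the horizon for a given demand curve.

### 4.1 The Model without a Shortage Penalty

**Theorem 3.** *There is an absolute constant $C$ such that, for iso-elastic demand with $h=p=0$, all $b\ge2$ and all $N\ge2$,*

$$\frac{1}{C\ln\min(N,b)}\ \le\ \rho_N\ \le\ \frac{C}{\ln\min(N,b)}.$$

**Corollary 1.** *For iso-elastic demand with $b\ge2$, $p=0$ and $0\le h<c$, $\rho_N\ge(1-h/c)^{b-1}/(C\ln b)$ for all $N$.*

The proof of the lower bound divides the horizon into stages whose lengths halve, and distinguishes two kinds of stage.

In the first kind, a profitable stocking factor rarely leads to a stockout, so selling usually loses no information. The difficulty is that the rare stockouts may occur on exactly the histories that carry the later profit. We control their total effect by exchanging blocks of periods.

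In the second kind, stockouts are frequent enough for the profit to be visible in the empirical distribution of demand. That distribution changes little near the end of the horizon, so one well-timed switch from testing to selling suffices.

### 4.2 The Model with a Shortage Penalty

**Theorem 4.** *For iso-elastic demand with $b\ge2$ and $p>0$, there is a constant $C'=C'(b,c,h,p)$ such that $1/H_N\le\rho_N\le C'/\ln N$ for all $N\ge2$.*

A penalty is charged on demand far above the stock level. Profit can therefore depend on events too rare to appear in the empirical distribution, and the second part of the argument above fails. Theorem 4 includes the range $h<c<p$ proposed by Bisi and Dada (2005), for $h\ge0$. Table 1 collects the results.

| Prices | Demand | Costs | Worst-case $V_N/V_N^O$ |
|---|---|---|---|
| Bounded | Any $d_1,d_2$ | $p=0$ | $0$ |
| Unbounded | Worst multiplicative curve | Worst costs | $1/H_N$ |
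| Unbounded | Iso-elastic, $b\ge2$ | $h=p=0$ | $\Theta(1/\ln\min(N,b))$ |
| Unbounded | Iso-elastic, fixed $b\ge2$ | Fixed, $p>0$ | $\Theta(1/\ln N)$ |

Table 1: Share of the observed lost sales profit that survives censoring, for $N\ge2$

## 5 Conclusion

In the multiplicative model, the freedom to raise prices is a partial substitute for observing lost sales. It guarantees a share of the benchmark profit for every prior. For iso-elastic demand without a shortage penalty, that share does not vanish with the horizon.

The guarantees rely on a known price response and a divisible product. The priors that show sharpness are discrete and artificial, and familiar families may do much better. We have not optimized the constant in Theorem 3, and Theorem 2 gives the better numerical bound for practical horizons. The best constant for a given $b$, the range $1<b<2$, and non-perishable inventory remain open.

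## Appendix

**Proof of Theorem 1.** Every posterior is gamma with some shape $\alpha'>1$ and rate $\beta\ge1$. Its predictive tail is $(1+x/\beta)^{-\alpha'}$, and the next rate is $\beta+\min(X,z)$ (Braden and Freimer 1991). For $z=\beta t$ we therefore have $\mathbb E\min(X,z)\le\beta\ln(1+t)$.

By (1) and compactness, the expected profit of a period is at most $C_1+C_2\,\mathbb E\min(X,z)-C_3z$, with positive constants that do not depend on the posterior. Suppose that $n-1$ periods are worth at most $U_{n-1}\beta$ from every state, where $U_0=0$. Then $n$ periods are worth at most $U_n\beta$, where

$$U_n=C_1+U_{n-1}+\max_{t\ge0}\big[(C_2+U_{n-1})\ln(1+t)-C_3t\big]<\infty.$$

So $0\le V_N\le U_N$ for all $\alpha>1$.

Now let $\bar r$ be the highest price, let $\alpha\le2$, and choose $t>0$ with $\bar r(1+t)^{-3}>c$. After observing $X_1$, the action $r=\bar r$, $z=t(1+X_1)$ earns at least

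$$d_2(\bar r)\,t\,(1+X_1)\big[\bar r(1+t)^{-3}-c\big].$$

Since $\mathbb EX_1=1/(\alpha-1)$ and every $v_k\ge0$, we get $V_N^O\to\infty$. ■

**Proof of Lemma 1.** (a) Letting $r\to\infty$ with $z=0$ shows that $v_k\ge0$. Also $v_k\le\sup_r r d_2(r)\cdot\mathbb E[X_{k+1}\mid\mathcal F_k]$, so $v_k$ is integrable.

Replace each test of a policy by a fixed action $(r,z)$. If one of these periods stocks out, repeat $(r,z)$ to the end. The expected loss is at most

$$Nd_2(r)(cz+p\,\mathbb EX_1)+\sum_{k=1}^{N-1}\mathbb E\big[v_k;\ \max_{n\le k}X_n\ge z\big].$$

Let $r\to\infty$ and then $z\to\infty$.

(b) Test for $\tau$ periods, and then repeat an action that nearly attains $v_\tau$. Given $\mathcal F_\tau$, all later demands have the same distribution. ■

**Proof of Theorem 2(a).** Lemma 1(b) gives $\mathbb Ev_k\le V_N/(N-k)$. Sum over $k$ and use (2). ■

**Proof of Proposition 1.** Here $K(z)=cz$. Since $S$ is concave with $S(0)=0$, the ratio $z/S(z)$ is non-decreasing, and so is $r(z)$. With $r=r(z)$ and order quantity $y=d_2(r)z$, we have $M(z)=d_2(r)(rS-cz)=cy/(b-1)$. A myopically optimal stocking factor maximizes $M$, and therefore maximizes $y$. ■

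**Proof of the lower bound in Theorem 3.** By Theorem 2(a), it suffices to show $V_N^O=O(V\ln b)$ for $N\ge4$, where $V=V_N$. All implied constants are absolute. By (3) we may take $c=1$.

*Step 1: A simpler profit.* Let $\bar G_k(x)=\mathbb P(X_{k+1}\ge x\mid\mathcal F_k)$ and $\bar F_\theta(x)=\mathbb P(X_1\ge x\mid\theta)$. For a set $A$ of periods, let $\hat F_A(x)$ be the fraction of $n\in A$ with $X_n\ge x$. Define

$$m_k=\max_{x>0}\,x\,\bar G_k(x)^b.$$

The maximum exists because the function is upper semicontinuous and tends to zero at both ends. Let $\zeta_k$ be the largest maximizer, or $1$ if $m_k=0$, and let $q_k=\bar G_k(\zeta_k)$.

For the predictive distribution given $\mathcal F_k$, we have $S(z)\ge z\bar G_k(z)$. Integrating $\bar G_k(x)\le(m_k/x)^{1/b}$ gives $S(z)\le\frac{b}{b-1}m_k^{1/b}z^{1-1/b}$. Hence

$$M(z)\ge z\bar G_k(z)^b,\qquad m_k\le v_k\le4m_k.\tag{4}$$

By Jensen's inequality, $(m_k)$ is a submartingale. The variables $m_k,\zeta_k,q_k$ are symmetric functions of $X_1,\dots,X_k$. In particular, the weighted measure $m_k\,d\mathbb P$ is invariant under permutations of these $k$ observations.

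We will use the following inequality twice. If $k\le k'$, $\mathcal E\in\mathcal F_{k'}$ and $\mathbb P(\mathcal E^c\mid\mathcal F_k)\le\delta$, then

$$\mathbb E\big[\zeta_k\bar G_{k'}(\zeta_k)^b\,1_{\mathcal E}\mid\mathcal F_k\big]\ \ge\ \tfrac12m_k-2\delta\,\mathbb E[m_{k'}\mid\mathcal F_k].\tag{5}$$

To prove it, condition on $\mathcal F_k$, assume $m_k>0$, and put $w=\bar G_{k'}(\zeta_k)/q_k$. Then $\mathbb Ew=1$. Since $b\ge2$, Bernoulli's inequality shows that $1+b(w-1)$ is at most $w^b$ and at most $2w^{b/2}$. Use the first bound on $\mathcal E$ and the second on $\mathcal E^c$. By Cauchy–Schwarz,

$$1\le\mathbb E[w^b1_{\mathcal E}]+2\sqrt{\delta\,\mathbb Ew^b}\le\mathbb E[w^b1_{\mathcal E}]+\tfrac12+2\delta\,\mathbb Ew^b.$$

Multiplying by $m_k$ and using $m_kw^b\le m_{k'}$ gives (5).

*Step 2: Stages.* Choose $I$ with $4\cdot2^I\le N<8\cdot2^I$. For $i=0,\dots,I$, put $\ell_i=2^{I-i}$ and $k_i=N-4\ell_i$. Stage $i$ consists of the two blocks

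$$A_i=\{k_i+1,\dots,k_i+\ell_i\},\qquad B_i=\{k_i+\ell_i+1,\dots,k_i+2\ell_i\}.$$

Write $m_{(i)},\zeta_{(i)},q_{(i)}$ for the values at time $k_i$, and let $m_{(i)}^+=m_{k_i+\ell_i}$. The *weight* of a random set $\mathcal S$ of stages is $\sum_i\ell_i\,\mathbb E[m_{(i)};\,i\in\mathcal S]$. Let $T$ be the weight of all stages.

The sequence $\mathbb Em_k$ is non-decreasing, and $\mathbb Em_{N-1}\le V$ by Lemma 1(b). So (2) and (4) give $V_N^O\le16T+12V$. We must show $T=O(V\ln b)$, and may assume $T\ge V$. Then

$$\sum_i\ell_i\,\mathbb Em_{(i)}^+\le2T+V\le3T.\tag{6}$$

Let $\varepsilon=2^{-11}/b$. Call stage $i$ *thin* if $\ell_iq_{(i)}\le\varepsilon$, and *thick* otherwise.

*Step 3: If the thin stages have weight at least $T/2$, then $V\ge T/1024$.*

Call a thin stage $j$ a *record* if $m_{(j)}>0$ and $m_{(j)}\ge2^{(j-i)/2}m_{(i)}$ for every thin $i<j$. For any thin $j$ with $m_{(j)}>0$, a thin $i\le j$ that maximizes $2^{-i/2}m_{(i)}$ is a record, and $\ell_jm_{(j)}\le2^{-(j-i)/2}\ell_im_{(i)}$. So the records have weight at least $(1-2^{-1/2})T/2\ge T/8$.

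If $i<j$ are both records, then

$$\zeta_{(j)}=m_{(j)}/q_{(j)}^b\ \ge\ t_{ij}:=2^{(j-i)/2}\,m_{(i)}\,(\ell_j/\varepsilon)^b.\tag{7}$$

The number $t_{ij}$ is known at time $k_i$. Since $\sum_{j>i}\ell_j<\ell_i$, we can fix disjoint sets $B_{ij}\subset A_i$ with $|B_{ij}|=\ell_j$, for $j>i$.

Call a record $i$ *clear* if $X_n<t_{ij}$ for all $j>i$ and $n\in B_{ij}$. Given $\mathcal F_{k_i}$, a record fails to be clear with probability at most

$$\sum_{j>i}\ell_j\,(m_{(i)}/t_{ij})^{1/b}\le\varepsilon\sum_{d\ge1}2^{-d/(2b)}\le3b\varepsilon.\tag{8}$$

Call a record $i$ *hit* if $X_n\ge\zeta_{(i)}$ for some $n\in B_i$. We claim that for every stage $u$,

$$\sum_{i<u}\mathbb E[m_{(u)};\ i\text{ is a record, clear and hit}]\le\mathbb Em_{(u)}.\tag{9}$$

In the $i$th term, keep only the conditions on $B_{ij}$ with $i<j<u$, which can only increase the term. Then exchange the observations in $B_{ij}$ with those in $B_j$, for all $i<j<u$. This permutation preserves $m_{(u)}\,d\mathbb P$, and it moves neither the first $k_i$ observations nor those in $B_i$. So the term is at most

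$$\mathbb E\big[m_{(u)};\ i\text{ is a record and hit, and }\max_{n\in B_j}X_n<t_{ij}\text{ for all }i<j<u\big].$$

By (7), on this event $i$ is the last stage before $u$ that is a record and hit. These events are disjoint, which proves (9).

Now consider the following policy. Toss an independent coin for each stage, with heads probability $1/16$. At a clear record $i$ with heads, use the stocking factor $\zeta_{(i)}$ throughout $B_i$, at the price that is best given $\mathcal F_{k_i+\ell_i}$. Test in all other periods. After completing a block that contains a stockout, test to the end. The policy is feasible because all observations before the first stockout are exact.

By (9), the event of a stockout before stage $u$ contributes at most $\mathbb Em_{(u)}/16$ to $\mathbb Em_{(u)}$. So the records reached without a stockout have weight at least $T/8-T/16$. By (4), (5), (6) and (8),

$$V\ge\frac1{16}\Big[\frac12\cdot\frac T{16}-6b\varepsilon\cdot3T\Big]\ge\frac{T}{1024}.$$

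*Step 4: Predictive probabilities seldom exceed past frequencies.* Let $\hat q_{(i)}$ be the fraction of the first $k_i$ observations that are at least $\zeta_{(i)}$, taken as $0$ if $k_i=0$. Call stage $i$ *inflated* if $\hat q_{(i)}<e^{-3/b}q_{(i)}$. We show that the thick inflated stages have weight $O(V\ln b)$.

Stage $0$ has weight at most $V$. Fix $i\ge1$, and write $k=k_i\ge N/2$ and $\ell=\ell_i$. For $\kappa\in\{e^{-1/b},e^{-2/b},\dots\}$, let $\mathcal E_\kappa$ be the event that the stage is inflated and $\kappa<q_k\le e^{1/b}\kappa$. Put

$$s=\min\big(\ell,\lfloor\kappa k/(3b)\rfloor\big),\qquad W=\{X_{k+1},\dots,X_{k+s}\ge\zeta_k\},\qquad\xi=\bar F_\theta(\zeta_k).$$

Condition on $\mathcal F_k$. Then $\mathbb P(W)=\mathbb E\xi^s\ge q_k^s$, and $\mathbb E[\bar G_{k+s}(\zeta_k)\mid W]=\mathbb E\xi^{s+1}/\mathbb E\xi^s\ge q_k$. By Jensen's inequality,

$$\mathbb E[m_{k+s}1_W\mid\mathcal F_k]\ge\kappa^sm_k\quad\text{on }\mathcal E_\kappa.\tag{10}$$

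On $\mathcal E_\kappa\cap W$, the number of the first $k+s$ observations that are at least $\zeta_k$ is at most

$$k\kappa\Big(e^{-2/b}+\frac1{3b}\Big)\le e^{-1/b}\kappa\,(k+s).$$

So each of the last $s$ observations has rank at most $e^{-1/b}\kappa(k+s)$, where the rank of an observation is the number of observations at least as large. Under a uniformly random permutation, this has probability at most $(e^{-1/b}\kappa)^s$. By (10) and the invariance of $m_{k+s}\,d\mathbb P$,

$$\mathbb E[m_k;\mathcal E_\kappa]\le e^{-s/b}\,\mathbb Em_{(i)}^+\le\Big(\frac b\ell+\frac{6b^2}{\kappa k}\Big)\mathbb Em_{(i)}^+.$$

The last step uses $e^{-x}\le1/x$ and $e^{1/b}\le2$.

A thick stage has $\kappa\ge\varepsilon/(2\ell)$. There are at most $b\ln(2\ell/\varepsilon)\le b\sqrt{2\ell/\varepsilon}$ such values of $\kappa$, and their reciprocals sum to at most $4b\ell/\varepsilon$. Also $\ell_i\mathbb Em_{(i)}\le\ell_i\mathbb Em^+_{(i)}\le V$. Therefore

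$$\ell_i\,\mathbb E[m_{(i)};\ i\text{ is thick and inflated}]\le V\min\big(1,\ 64\,b^{5/2}\ell_i^{-1/2}+10^5\,b^4\ell_i/N\big).$$

The $\ell_i$ are distinct powers of two in $[1,N]$, so these bounds sum to $O(V\ln b)$.

*Step 5: A stopping rule.* Let $R=192b^3$. Call stage $i$ *settled* if

$$x\,\hat F_{A_i}(x)^b\le e^2m_{(i)}^+\quad\text{for every }x>0\text{ with }\ell_i\hat F_{A_i}(x)\ge R.$$

We claim that, given $\mathcal F_{k_i}$, the stage is settled with probability at least $1-1/48$. We may assume $\ell_i\ge R$. Let $\mathcal B$ be the event that some $x$ with $\ell_i\hat F_{A_i}(x)\ge R$ has $\bar F_\theta(x)<e^{-1/b}\hat F_{A_i}(x)$.

Given $\theta$ and $\mathcal F_{k_i}$, we may represent $\hat F_{A_i}(x)$ as $\hat U(\bar F_\theta(x))$, where $\hat U$ is the empirical distribution function of $\ell_i$ independent uniform variables. On $\mathcal B$ there is a $t\in[t_0,1]$ with $\hat U(t)/t\ge e^{1/b}$, where $t_0=e^{-1/b}R/\ell_i$. The process $\hat U(t)/t$ is a reverse martingale with mean one. By Doob's maximal inequality, $\mathcal B$ has conditional probability at most $b^2/(\ell_it_0)\le2b^2/R$.

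If the stage is not settled, choose a violating $x$ from the observed values. It satisfies $\bar G_{k_i+\ell_i}(x)<e^{-2/b}\hat F_{A_i}(x)$. The left side is the posterior mean of $\bar F_\theta(x)$, so Markov's inequality gives

$$\mathbb P(\mathcal B\mid\mathcal F_{k_i+\ell_i})\ge1-e^{-1/b}\ge\frac1{2b}.$$

Hence the stage fails to be settled with conditional probability at most $4b^3/R=1/48$, as claimed.

Let $\tau$ be the first settled stage, with $\tau=\infty$ and $\ell_\tau m^+_{(\tau)}=0$ if there is none. Stopping at the end of $A_\tau$ in Lemma 1(b) gives

$$\mathbb E[\ell_\tau m^+_{(\tau)}]\le V/3.\tag{11}$$

*Step 6: The remaining thick stages.* Let $D=O(\ln b)$ be the least integer with $\varepsilon2^D\ge10R$. Every thick stage $j$ that is not inflated belongs to one of four classes.

(i) $j\le\tau$. The event $\{j\le\tau\}$ is in $\mathcal F_{k_j}$. Applying (5) to the event that $j$ is settled gives

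$$\mathbb E[m_{(j)};\,j\le\tau]\le2\,\mathbb E[m^+_{(j)};\,\tau=j]+\tfrac1{12}\mathbb Em^+_{(j)}.$$

By (6) and (11), this class has weight at most $2V/3+T/4$.

(ii) $\tau<j<\tau+D$. For each $d\ge1$, the time $k_{\tau+d}$ is a stopping time, read as $N$ if $\tau+d>I$. By Lemma 1(b), this class has weight at most $DV/4$.

(iii) $j\ge\tau+D$ and $m_{(j)}\le e^6m^+_{(\tau)}$. Since $\sum_{j>\tau}\ell_j\le\ell_\tau$, (11) bounds the weight by $e^6V/3$.

(iv) $j\ge\tau+D$ and $m_{(j)}>e^6m^+_{(\tau)}$. Since $j$ is thick and not inflated, every $i\le j-D$ satisfies

$$\ell_i\hat q_{(j)}\ge\varepsilon2^{j-i}/5\ge2R.$$

For $i=\tau$, the definition of a settled stage shows that $\hat F_{A_i}(\zeta_{(j)})$ is less than $R/\ell_i$ or less than $e^{-4/b}q_{(j)}$. In both cases

$$\hat F_{A_i}(\zeta_{(j)})\le e^{-1/b}\hat q_{(j)}.\tag{12}$$

Now fix $i\le j-D$ and condition on the unordered first $k_j$ observations. This determines $m_{(j)},\zeta_{(j)},q_{(j)}$ and $\hat q_{(j)}$. The count $\ell_i\hat F_{A_i}(\zeta_{(j)})$ is then hypergeometric, with mean $\ell_i\hat q_{(j)}$ and variance at most its mean. By Chebyshev's inequality, (12) has probability at most $20b^2/(\varepsilon2^{j-i})$. The sum over $i\le j-D$ is at most $4b^2/R\le1/96$. So this class has weight at most $T/96$.

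Steps 4 and 6 bound the weight of all thick stages by $(\frac14+\frac1{96})T+O(V\ln b)$. If that weight is at least $T/2$, then $T=O(V\ln b)$. Otherwise Step 3 applies. ■

**Proof of Corollary 1.** With $p=0$ we have $(c-h)z\le K(z)\le cz$. By (3), introducing the salvage value multiplies $M(z)$ by a factor between $1$ and $(1-h/c)^{1-b}$. It does not change the information produced by $z$. ■

**Coded instances.** The remaining proofs share one construction. Fix a finite field $\mathbb F$, a number $s\ge2$, a one-to-one map $\iota:\mathbb F^2\to(s,s+1)$, and integer thresholds $1\le n_1\le\dots\le n_L\le N$.

The parameter is $\theta=(J,\Phi)$. The index $J\in\{0,\dots,L\}$ has prior probabilities $\delta_0,\dots,\delta_L$. Given $J$, $\Phi$ is a polynomial over $\mathbb F$ with $n_J-1$ independent uniform coefficients, or with $N$ such coefficients if $J=0$. Given $\theta$, each $X_n$ has one of three types:

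- with probability $\lambda$, a *code* $\iota(U,\Phi(U))$, where $U$ is uniform on $\mathbb F$;
- with probability $\nu$, a *special* value $x_J\notin(s,s+1)$, where $x_0=1$;
- otherwise, a base value $x_*\in\{0,1\}$.

We use the fact that a polynomial with $t$ independent uniform coefficients takes independent uniform values at any $t$ or fewer distinct points.

*Bounding $V_N$ from above.* Call a period *high* if $z>s$, and *low* otherwise. Show the newsvendor the type of every draw and every code drawn in a high period. The *level* is the number of thresholds that do not exceed the number of codes shown. Disclose $\theta$ as soon as a special draw occurs, or as soon as $1\le J\le$ level. This information determines the sales, so it can only increase the optimal profit.

At level $i$, the codes shown have the same distribution for all $J\in\{0,i+1,\dots,L\}$. So, before disclosure, the posterior of $J$ is its prior conditioned on this set.

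Let $v(\theta)$ be the best one-period profit when $\theta$ is known. The periods after disclosure contribute at most $NZ$, where

$$Z=(1-\delta_0+N\nu)\max_\theta v(\theta).$$

*Bounding $V_N^O$ from below.* Let $\gamma_{k,i}=\mathbb P(\mathrm{Bin}(k,\lambda)\ge n_i)$ and $\chi=\delta_0(1-N^2/|\mathbb F|)$. Let $\mathcal E$ be the event that the codes among the first $k$ draws fit no polynomial with $n_i-1$ coefficients.

This event requires at least $n_i$ codes, and it is impossible if $1\le J\le i$. If $J=0$ and there are at least $n_i$ codes, it fails only if two of the first $n_i$ abscissae coincide or the last of these codes agrees with the interpolant of the others. This has probability at most $N^2/|\mathbb F|$. Using on $\mathcal E$ the stocking factor $1$ with its best price, we obtain

$$\mathbb Ev_k\ge\chi\,\gamma_{k,i}\,M(1\mid\mathcal E),\qquad\mathbb P(J=j\mid\mathcal E)\le\frac{\delta_j}{\chi}\,1_{\{j>i\}}\quad(j\ge1).\tag{13}$$

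Here $M(1\mid\mathcal E)$ is computed from the distribution of $X_{k+1}$ given $\mathcal E$. For $i=0$, (13) holds with $\mathcal E$ the sure event and $\gamma_{k,0}=1$.

**Lemma 2.** *Let $L\ge1$, $\lambda N\ge4^L$ and $n_i=\lfloor\lambda N(1-2^{-i})\rfloor$. Suppose that for some $g,C_0>0$:*

*(a) before disclosure, $M(z)\le C_02^ig$ in a low period at level $i$, and $M(z)\le C_0g$ in a high period;*

*(b) $Z\le C_0g$;*

*(c) $\mathbb Ev_k\ge\gamma_{k,i}2^ig/C_0$ for all $k$ and $i$.*

*Then $V_N/V_N^O\le40C_0^2/L$.*

*Proof.* Suppose a policy uses $t$ high periods and draws $\lambda t+\Delta$ codes in them. Then $\Delta$ is the final value of a martingale, and $\mathbb E\Delta^2\le\lambda N$. If the final level is $i$, then $\lambda t+\Delta\ge\lambda N(1-2^{-i})-1$. So there are at most $N2^{-i}+(1+|\Delta|)/\lambda$ low periods. Before disclosure, their expected contribution is at most

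$$C_0g\,\big(N+2^L\,\mathbb E(1+|\Delta|)/\lambda\big)\le3C_0gN,$$

because $2^L\le\sqrt{\lambda N}$. Hence $V_N\le5C_0gN$.

For each $i=1,\dots,L$, at least $N2^{-i-2}$ integers $k$ satisfy $N2^{-i-1}<N-k\le N2^{-i}$. For these, $\gamma_{k,i}\ge1/2$, since the median of a binomial distribution is at least the integer part of its mean (Kaas and Buhrman 1980). Hence $V_N^O\ge LNg/(8C_0)$. ■

**Proofs of Theorem 2(b) and the upper bound in Theorem 3.** Take $c=1$ and $h=p=0$. Let $b$ be large, $\eta=b^{-1/2}$, $\sigma\in(0,1]$, and $1/b\le w_0<\dots<w_L=1$. Use a coded instance with $|\mathbb F|\ge bN^2$ and

$$s=2,\quad x_*=0,\quad\lambda=\sigma(1-\eta),\quad\nu=\sigma\eta,\qquad x_i=0,\quad\delta_i=\eta\ln(w_i/w_{i-1})\quad(i\ge1).$$

Before disclosure at level $i$, the posterior probability $\omega$ of $J\ne0$ satisfies $\eta\ln(1/w_i)\le\omega\le1/2$.

For $z\le1$ we have $M(z)=\sigma^bz(1-\eta\omega)^b$. For $1\le z\le2$ we have $S(z)=\sigma[\eta(1-\omega)+(1-\eta)z]$. There $M$ is non-increasing, because $(1-\eta)z\le(b-1)\eta(1-\omega)$ for large $b$. For $z>2$ we have $S\le3\sigma$ and $S/z\le\sigma(1-\eta/2)$. Since $b\eta^2=1$,

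$$M(z)\le\sigma^bw_i\ \text{ in low periods},\qquad M(z)\le3\sigma^be^{-(b-1)\eta/2}\ \text{ in high periods}.\tag{14}$$

For known $\theta$, we have $S\le3\sigma$ and $S/z\le\sigma$, so

$$Z\le3\sigma^b\eta\,\big(\ln(1/w_0)+N\sigma\big).\tag{15}$$

Finally, $\chi=1-O(\eta\ln b)$, and (13) gives

$$\mathbb Ev_k\ge\chi\,\gamma_{k,i}\,\sigma^b\Big(1-\frac{\ln(1/w_i)}{b\chi}\Big)^b\ge(1-o(1))\,\gamma_{k,i}\,\sigma^bw_i,\tag{16}$$

uniformly as $b\to\infty$.

For Theorem 2(b), the case $N=1$ is trivial. For $N\ge2$, take $\sigma=1$, $L=N-1$, $n_i=i$ and $w_i=1/(N-i)$. On a path with $t<N$ high periods, each of the $N-t$ low periods contributes at most $w_t$ before disclosure, for a total of at most $1$. By (14) and (15), $V_N\le1+o(1)$. Since $\gamma_{k,k}=(1-\eta)^k\to1$, (16) gives $V_N^O\ge H_N-o(1)$. Together with part (a), this proves the claim.

For Theorem 3, we may assume that $\min(N,b)$ exceeds any given absolute constant, since $\rho_N\le1$. Take $L=\lfloor\frac16\log_2\min(N,b)\rfloor$ and $w_i=2^{i-L}$, and choose $\sigma\le1$ so that $\lambda N=4^L$. Use the thresholds of Lemma 2. Then $\eta\le8^{-L}$ and $N\sigma\le2\cdot4^L$. By (14)–(16), Lemma 2 applies with $g=\sigma^b2^{-L}$ and an absolute constant $C_0$. ■

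**Proof of Theorem 4.** The lower bound is Theorem 2(a). For the upper bound we may assume $N\ge16$. Let $L=\lfloor\log_8(N/2)\rfloor$ and $\phi_i=2^{(L-i)/(b-1)}$. For a small $\delta>0$, use a coded instance with the thresholds of Lemma 2 and

$$s=2\phi_0,\quad x_*=1,\quad\lambda=1/s,\quad\nu=\delta,\qquad x_i=(\phi_{i-1}-\phi_i)/\delta^2,\quad\delta_i=\delta\quad(i\ge1).$$

Since $b\ge2$, we have $\lambda N\ge4^L$. We take $\delta$ sufficiently small and $\mathbb F$ sufficiently large, depending on $N$. Below, $C_1$ denotes constants that depend only on $b,c,h,p$.

Let $\omega$ be the predictive probability of a special draw with $J\ne0$, and let $\bar x=\max_ix_i$. All other draws contribute at most $1+\lambda(s+1)\le3$ to the mean. So $S(z)\le\min(z,3)+\omega\min(z,\bar x)$. Since $K(z)\ge(c-h)z$,

$$M(z)\le C_1\big(\min(1,z^{1-b})+\omega^b\bar x\big).\tag{17}$$

When $\theta$ is known, $\omega\le\delta$, so (17) stays bounded as $\delta\to0$. Hence $Z\to0$.

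Before disclosure, $\omega\le2L\delta^2$, so $\omega^b\bar x\to0$. By (17), a high period then has $M(z)\le C_1s^{1-b}\le C_12^{-L}$. In a low period at level $i$, we have $S(z)\le3+\omega s\le4$. The predictive mean is at least

$$1-\omega+\sum_{j>i}\delta^2x_j=\phi_i-\omega,$$

and $K(z)$ is at least $\min(c,p)$ times this mean. So $M(z)\le C_1\phi_i^{1-b}=C_12^{i-L}$.

Finally, $\chi\ge1/2$. By (13), the distribution given $\mathcal E$ has $S(1)=1$ and $K(1)\le c+p(3+2\phi_i)$. So $\mathbb Ev_k\ge\gamma_{k,i}2^{i-L}/C_1$. Lemma 2 applies with $g=2^{-L}$ and gives $\rho_N\le C_1/L$. ■
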